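# Sizing the Linear Matrix Inequalities in Semidefinite Relaxations of Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrilo's cones $\mathcal K_n^r$ approximate the cone of copositive $n\times n$ matrices and yield semidefinite bounds for standard quadratic optimization. For $r\le1$ they can be described by linear matrix inequalities (LMIs) of order $n$. We ask how large the LMIs must be at higher levels, if any finite number of LMIs and auxiliary variables is allowed. We show that, for every fixed $r$, the least possible order is $\Theta(n^{\lfloor r/2\rfloor+1})$ as $n\to\infty$. The usual description is therefore optimal up to a factor depending only on $r$. The lower bound extends to all convex cones lying between two fixed levels. As the cones have dimension $n(n+1)/2$, it follows that the semidefinite extension degree of a semidefinitely representable cone is not bounded by any polynomial in its dimension.

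**Key words:** Copositive cone; Linear matrix inequalities; Semidefinite extension degree; Standard quadratic optimization; Sums of squares

## 1. Introduction

Let $\mathcal S_n$ be the space of symmetric $n\times n$ matrices, $\mathbf e$ the all-ones vector and $E_n=\mathbf e\mathbf e^\top$. The standard quadratic optimization problem with data $Q\in\mathcal S_n$ asks for

$$p^*=\min\{\mathbf z^\top Q\mathbf z:\mathbf z\in\mathbb R^n_+,\ \mathbf e^\top\mathbf z=1\}.$$

This value is the largest $\lambda$ for which $Q-\lambda E_n$ is copositive. Following Parrilo [16] and De Klerk and Pasechnik [7], let $\mathcal K_n^r$ be the cone of all $M\in\mathcal S_n$ for which

$$\Big(\sum_i x_i^2\Big)^r\sum_{i,j}M_{ij}x_i^2x_j^2 \tag{1}$$

is a sum of squares (s.o.s.) of polynomials. Such matrices are copositive, so that

$$p^{(r)}_{\mathcal K}(Q)=\max\{\lambda:Q-\lambda E_n\in\mathcal K_n^r\}\le p^*.$$

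A Gram matrix of (1) has order $\binom{n+r+1}{r+2}$. For $r=1$ this is cubic in $n$. However, Bomze and De Klerk [5, Theorem 2.3], completing a result of Parrilo, proved that $\mathcal K_n^1$ is described exactly by linear constraints and $n$ linear matrix inequalities (LMIs) of order $n$. They remarked that analogous systems for $r\ge2$ would be too large to solve.

It is natural to ask how far such a splitting into small LMIs can be pushed. The sign symmetries of (1) reduce the order to $\binom{n+k-1}{k}$, where, throughout the paper,

$$k=\lfloor r/2\rfloor+1 .$$

One might hope for much more, since $\mathcal K_n^r$ has dimension only $\binom{n+1}2$, whatever the level.

In this paper we show that, at a fixed level, at most a constant factor can be gained. For $r\ge2$, every finite LMI description of $\mathcal K_n^r$ contains an LMI of order at least

$$\Big(\frac{n}{200\,k^3(r+2)}\Big)^k .$$

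No symmetry of the description is assumed, and the numbers of LMIs and of auxiliary variables are unrestricted.

The proof has three steps. We first show that small LMIs for a set of moment functionals force s.o.s. decompositions in which every squared polynomial has few terms. We then construct a sparse s.o.s. polynomial which has no such decomposition. Finally, we find a suitable set of moment functionals as a projection of a section of the dual cone of $\mathcal K_n^r$.

### 1.1. PRELIMINARIES; LMI DESCRIPTIONS

We write $\langle X,Y\rangle=\operatorname{Tr}(XY)$, and $X\succeq0$ if $X$ is positive semidefinite. For a subset $\mathcal M$ of a finite-dimensional real vector space, $\mathcal M^*$ is the cone of linear functionals which are nonnegative on $\mathcal M$.

DEFINITION 1.1 (Averkov [1]). The *semidefinite extension degree* $\operatorname{sxdeg}\mathcal M$ of a convex set $\mathcal M$ is the least $d\ge1$ such that

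$$\mathcal M=\pi(Z),\qquad Z=\{\mathbf w:B_j(\mathbf w)\succeq0,\ j=1,\dots,J\}, \tag{2}$$

where $J$ is finite, $\pi$ is an affine map, and the $B_j$ are symmetric matrices of order at most $d$ depending affinely on $\mathbf w$. It is $\infty$ if there is no such description.

Taking affine sections or affine images does not increase $\operatorname{sxdeg}$. The next lemma is well known; cf. [11, 20].

LEMMA 1.1. *Let $\mathcal M\ne\emptyset$ and $\operatorname{sxdeg}\mathcal M\le d$. Then (2) can be chosen so that $\phi\in\mathcal M^*$ if and only if there are $Y_j\succeq0$ with*

$$\phi(\pi(\mathbf w))=\sum_j\langle Y_j,B_j(\mathbf w)\rangle\quad\text{for all }\mathbf w. \tag{3}$$

*In particular, $\operatorname{sxdeg}\mathcal M^*\le d$.*

*Proof.* After parametrizing the affine hull of $Z$, we may assume that $\mathbf 0$ is an interior point of $Z$. Suppose $B_j(\mathbf 0)\mathbf a=\mathbf 0$. The affine function $\mathbf a^\top B_j(\mathbf w)\mathbf a$ is nonnegative near $\mathbf 0$ and vanishes there, so it is zero. Hence $B_j(\mathbf w)\mathbf a=\mathbf 0$ on $Z$, and therefore everywhere.

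Restricting each $B_j$ to the range of $B_j(\mathbf 0)$ thus makes the system strictly feasible. Add the constant $1\times1$ block $1$. The conic duality theorem now gives (3), which is itself a description of $\mathcal M^*$ with blocks of order at most $d$. □

### 1.2. PARRILO'S CONES AND THEIR DUALS

Let $\mathcal T_s$ be the convex cone generated by the forms $\mathbf z^\beta h(\mathbf z)^2$, where $\beta\in\mathbb N_0^n$ and $h$ is a form with $|\beta|+2\deg h=s$. The following description is also known; cf. Peña, Vera and Zuluaga [17].

LEMMA 1.2. *One has $M\in\mathcal K_n^r$ if and only if $(\mathbf e^\top\mathbf z)^r\,\mathbf z^\top M\mathbf z\in\mathcal T_{r+2}$. Consequently,*

$$\operatorname{sxdeg}\mathcal K_n^r\le\binom{n+k-1}{k}, \tag{4}$$

*and, with $L$ applied entrywise,*

$$(\mathcal K_n^r)^*=\big\{L\big((\mathbf e^\top\mathbf z)^r\,\mathbf z\mathbf z^\top\big):L\in\mathcal T_{r+2}^*\big\}. \tag{5}$$

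*Proof.* The substitution $z_i=x_i^2$ turns each generator of $\mathcal T_{r+2}$ into a square. Conversely, write each form in an s.o.s. decomposition of (1) as $\sum_{\beta\in\{0,1\}^n}\mathbf x^\beta h_\beta(x_1^2,\dots,x_n^2)$. Averaging over all sign changes of $\mathbf x$ removes the mixed products. This proves the first assertion.

Since $\deg h\le k$ in every generator, one Gram matrix for each $\beta$ gives (4).

The map $M\mapsto(\mathbf e^\top\mathbf z)^r\mathbf z^\top M\mathbf z$ is injective. Its image contains $(\mathbf e^\top\mathbf z)^{r+2}$, which has positive coefficients and is therefore an interior point of $\mathcal T_{r+2}$. So every functional on the image which is nonnegative on its intersection with $\mathcal T_{r+2}$ extends to an element of $\mathcal T_{r+2}^*$. This gives (5). □

## 2. Sums of squares with few terms

DEFINITION 2.1. The *width* of an s.o.s. polynomial $f$ is the least $d$ such that $f=\sum_jh_j^2$, where each polynomial $h_j$ has at most $d$ terms.

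The number of squares is not restricted here. Decompositions of this kind are studied in [10].

### 2.1. FROM SMALL BLOCKS TO SHORT SQUARES

Our first theorem refines the local argument by which Scheiderer [19] showed that certain convex sets have no LMI description; see also Fawzi [9]. We rescale the coordinates at different rates, so that each block degenerates to a set of monomials.

We use two standard facts [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a nonempty open set is analytic on some nonempty open subset.

THEOREM 2.1. *Let $\mathcal P\subset\mathbb R[v_1,\dots,v_N]$ be spanned by a finite set of monomials which is closed under taking divisors. Let $\mathcal M$ be a convex set of linear functionals on $\mathcal P$ such that*

(i) *$\mathcal M$ contains the evaluation $\delta_{\mathbf v}$ at every point $\mathbf v$ of a nonempty open box;*

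(ii) *every element of $\mathcal M$ is nonnegative on every s.o.s. in $\mathcal P$.*

*Then every s.o.s. $f\in\mathcal P$ has width at most $\operatorname{sxdeg}\mathcal M$.*

*Proof.* Let $d=\operatorname{sxdeg}\mathcal M<\infty$ and take a description as in Lemma 1.1. By (i), there is a semialgebraic map $\mathbf v\mapsto\mathbf w(\mathbf v)\in Z$ on the box with $\pi(\mathbf w(\mathbf v))=\delta_{\mathbf v}$. The matrices $B_j(\mathbf w(\mathbf v))^{1/2}$ are semialgebraic in $\mathbf v$, so they are all analytic near some point $\mathbf a$.

The entries of each column of each of these matrices span a space of analytic functions of dimension at most $d$. Let $\mathcal W$ be the finite list of these spaces. If $g\in\mathcal P$ is an s.o.s., then (ii) and (3) give

$$g(\mathbf v)=\sum_j\ \sum_{\mathbf c}\mathbf c(\mathbf v)^\top Y_j\,\mathbf c(\mathbf v),\qquad Y_j\succeq0, \tag{6}$$

where $\mathbf c$ runs through the columns of $B_j(\mathbf w(\mathbf v))^{1/2}$. Thus, on a fixed neighbourhood of $\mathbf a$, the polynomial $g$ is a sum of squares of functions each of which lies in some $W\in\mathcal W$.

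Choose $\omega_1,\dots,\omega_N>0$ linearly independent over $\mathbb Q$. Every nonzero power series in $\mathbf t=\mathbf v-\mathbf a$ has a unique monomial $\mathbf t^\alpha$ for which $\omega^\top\alpha$ is least. By Gaussian elimination, each $W$ has a basis $\varphi_1,\varphi_2,\dots$ whose least monomials $\mathbf t^{\alpha_1},\mathbf t^{\alpha_2},\dots$ are distinct and have coefficient one.

Put $D_\tau=\operatorname{Diag}(\tau^{\omega_1},\dots,\tau^{\omega_N})$. As $\tau\downarrow0$, the vectors

$$\Phi_W^\tau(\mathbf t)=\big[\tau^{-\omega^\top\alpha_i}\varphi_i(\mathbf a+D_\tau\mathbf t)\big]_i$$

converge uniformly on $[-1,1]^N$ to $\Phi_W(\mathbf t)=[\mathbf t^{\alpha_i}]_i$.

The polynomial $g(\mathbf v)=f(D_\tau^{-1}(\mathbf v-\mathbf a))$ is an s.o.s. It lies in $\mathcal P$, since its monomials divide monomials of $f$. For small $\tau$, (6) therefore yields matrices $H_W^\tau\succeq0$ with

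$$f(\mathbf t)=\sum_{W\in\mathcal W}\Phi_W^\tau(\mathbf t)^\top H_W^\tau\,\Phi_W^\tau(\mathbf t)\quad\text{on }[-1,1]^N. \tag{7}$$

Integrate (7) over this cube. The matrices $\int\Phi_W^\tau(\Phi_W^\tau)^\top$ have positive definite limits, because distinct monomials are linearly independent. Hence the $H_W^\tau$ remain bounded.

Along a subsequence we obtain $f=\sum_W\Phi_W^\top H_W\Phi_W$ with $H_W\succeq0$. Each $\Phi_W$ consists of at most $d$ monomials, so the spectral decompositions of the $H_W$ prove the claim. □

### 2.2. A SPARSE POLYNOMIAL OF LARGE WIDTH

Fix $k\ge2$ and an even $m\ge2$, and put $\nu=km$. We use the variables $\mathbf v=(u_1,\dots,u_\nu,y_0,y_1,\dots,y_{2k})$. Give $y_0$ weight one, $y_1,\dots,y_{2k}$ weight two, and the $u_i$ weight zero. The monomials in $\mathbf y$ of weight at most two form the set

$$\mathcal Y=\{1,y_0,y_0^2,y_1,\dots,y_{2k}\}.$$

We need three spaces of polynomials:

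- $\mathcal V_1$: degree at most $k$ in $\mathbf u$, and weight at most $2$;
- $\mathcal V_2$: degree at most $2k$ in $\mathbf u$, and weight at most $4$;
- $\mathcal P$: the span of those monomials of $\mathcal V_2$ which involve at most two different variables $u_i$.

Every monomial of $\mathcal V_2$ is a product of two monomials of $\mathcal V_1$. If $\sum_jh_j^2\in\mathcal V_2$, then all $h_j$ lie in $\mathcal V_1$, because the parts of highest degree or weight cannot cancel.

Call a linear functional $\Lambda$ on $\mathcal V_2$ *positive* if $\Lambda(h^2)\ge0$ for all $h\in\mathcal V_1$. In that case the Cauchy–Schwarz inequality gives

$$\Lambda(h^2)=0\ \Longrightarrow\ \Lambda(hh')=0\quad\text{for all }h'\in\mathcal V_1. \tag{8}$$

Split the $u_i$ into $k$ groups of size $m$. Let $\theta_j=\theta_{k+j}$ be the sum of the variables in the $j$th group. The product $q=\theta_1\cdots\theta_k$ has $m^k$ terms. Define

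$$g_1=y_1-\theta_1y_0^2,\qquad g_j=y_j-\theta_jy_{j-1}\quad(j=2,\dots,2k).$$

Telescoping gives

$$y_{2k}=(y_0q)^2+\sum_{j=1}^{2k}g_j\,\theta_{j+1}\cdots\theta_{2k}. \tag{9}$$

So the equations $g_j=0$ imply $y_{2k}\ge0$ by means of one long square. We shall see that short squares cannot replace it. Put

$$F=\sum_{\eta\in\mathcal Y}\eta^2,\qquad G=\sum_{j=1}^{2k}g_j^2+F\sum_{i=1}^\nu(u_i^2-1)^2\Big(1+\sum_{l=1}^\nu u_l^{2k-4}\Big).$$

Both $F$ and $G$ are s.o.s. and belong to $\mathcal P$.

LEMMA 2.1. *For every $\epsilon>0$ there is $C>0$ such that $y_{2k}+\epsilon F+CG$ is an s.o.s.*

*Proof.* Suppose not. For every $C$, separation from the convex cone of s.o.s. in $\mathcal V_2$ gives a positive functional $\Lambda_C$ of norm one with $\Lambda_C(y_{2k}+\epsilon F+CG)\le0$. A limit point as $C\to\infty$ is a positive functional $\Lambda\neq0$ with

$$\Lambda(G)=0,\qquad\Lambda(y_{2k})+\epsilon\Lambda(F)\le0. \tag{10}$$

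Hurwitz [13] proved that $\sum_{i=1}^{2e}w_i^{2e}-2e\,w_1\cdots w_{2e}$ is an s.o.s. for every $e\ge1$. It follows that $1+\sum_lu_l^{2k-4}-\mathbf u^{2\beta}$ is an s.o.s. whenever $|\beta|\le k-2$; for $k=2$ this is trivial. Hence $\Lambda(G)=0$ forces $\Lambda$ to vanish on the square of $(u_i^2-1)\mathbf u^\beta\eta$, for all such $\beta$ and all $\eta\in\mathcal Y$.

By (8), $\Lambda$ vanishes on every multiple of $u_i^2-1$ in $\mathcal V_2$. Therefore

$$\Lambda(\mathbf u^{2\beta}g)=\Lambda(g)\quad\text{whenever }\mathbf u^{2\beta}g\in\mathcal V_2. \tag{11}$$

In particular, $\Lambda((\mathbf u^\beta g_j)^2)=\Lambda(g_j^2)=0$ for $|\beta|\le k-1$. Using (8) again, we get $\Lambda(\mathbf u^\beta g_j)=0$ for $|\beta|\le2k-1$. Now (9) shows that $\Lambda(y_{2k})=\Lambda((y_0q)^2)\ge0$.

Thus (10) implies $\Lambda(F)=0$. By (11), $\Lambda$ then vanishes on the square of every monomial of $\mathcal V_1$. By (8), $\Lambda=0$, a contradiction. □

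LEMMA 2.2. *Let $h(\mathbf u)$ be multilinear of degree at most $k$. If $h$ vanishes at all zeros of $q$ in $\{-1,1\}^\nu$, then $h$ is a scalar multiple of $q$.*

*Proof.* Let $\mathcal J_j$ be the space of multilinear polynomials in the $j$th group of variables which vanish at all sign vectors with $\theta_j=0$. The hypothesis says that $h\in\mathcal J_1\otimes\dots\otimes\mathcal J_k$.

Since $m$ is even, these sign vectors affinely span the hyperplane $\theta_j=0$. So the only elements of $\mathcal J_j$ of degree at most one are the scalar multiples of $\theta_j$.

Choose a basis of each $\mathcal J_j$ with distinct leading monomials in the graded lexicographic order. The products of $k$ basis elements, one from each group, again have distinct leading monomials. Hence only products of degree at most $k$ occur in the expansion of $h$. In such a product every factor has degree one. □

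THEOREM 2.2. *The space $\mathcal P$ contains an s.o.s. of width at least $m^k$.*

*Proof.* Let $\mathbb E$ denote the average over $\{-1,1\}^\nu$, and let $\chi$ be the indicator function of $\{q=0\}$. The multilinear polynomials of degree at most $k$ with fewer than $m^k$ terms form a finite union of subspaces. By Lemma 2.2, $\mathbb E[\chi h^2]$ is positive definite on each of them. So there is $\gamma\in(0,1)$ such that $\rho=\chi-\gamma$ satisfies

$$\mathbb E[\rho h^2]\ge0\quad\text{for all $h(\mathbf u)$ of degree at most $k$ with fewer than $m^k$ terms.} \tag{12}$$

Multilinearity is not required in (12), since reduction modulo $u_i^2=1$ increases neither the degree nor the number of terms. Note that $|\rho|\le1$.

For $g\in\mathcal V_2$, substitute

$$y_0=t,\qquad y_j=t^2\theta_1\cdots\theta_j\quad(j=1,\dots,2k),$$

and write the result as $\sum_{e=0}^4g^{[e]}(\mathbf u)t^e$. Define

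$$\Lambda_0(g)=\mathbb E\big[g^{[0]}+\rho\,g^{[2]}+g^{[4]}\big].$$

The substitution annihilates every $g_j$, and $u_i^2=1$ on the cube. Hence $\Lambda_0(G)=0$. Moreover,

$$\Lambda_0(y_{2k})=\mathbb E[\rho q^2]=-\gamma\,\mathbb E[q^2]<0.$$

Now let $h\in\mathcal V_1$ have fewer than $m^k$ terms. It becomes $h^{[0]}+h^{[1]}t+h^{[2]}t^2$ under the substitution. The only element of $\mathcal Y$ of weight one is $y_0$, so $h^{[1]}$ is the coefficient of $y_0$ in $h$, and (12) applies to it. Therefore

$$\Lambda_0(h^2)=\mathbb E\big[(h^{[0]})^2+2\rho\,h^{[0]}h^{[2]}+(h^{[2]})^2\big]+\mathbb E\big[\rho\,(h^{[1]})^2\big]\ge0 .$$

Choose $\epsilon>0$ with $\Lambda_0(y_{2k}+\epsilon F)<0$, and take $C$ from Lemma 2.1. Then $f=y_{2k}+\epsilon F+CG\in\mathcal P$ is an s.o.s. with $\Lambda_0(f)<0$. So every s.o.s. decomposition of $f$ contains the square of a polynomial with at least $m^k$ terms. □

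## 3. Block size results

Let $2\le r\le R$, and let $\mathcal K$ be a convex cone with

$$\mathcal K_n^r\subseteq\mathcal K\subseteq\mathcal K_n^R. \tag{13}$$

Put $s=r+2$, so that $s\ge2k\ge4$, and keep the notation of Section 2.2. In Sections 3.1 and 3.2 we assume that

$$n\ge100\,k^3(R+2)\,m. \tag{14}$$

We will obtain from $\mathcal K^*$ a set $\mathcal M$ to which Theorem 2.1 applies.

### 3.1. A SECTION OF THE DUAL CONE

Consider the set of monomials

$$\mathcal A=\{u_i^j\eta:1\le i\le\nu,\ 0\le j\le2k,\ \eta\in\mathcal Y\}.$$

Every monomial of $\mathcal P$ is a product of two elements of $\mathcal A$. Every monomial of $\mathcal V_1$ is a product of $k$ elements of $\mathcal A$, and so every monomial of $\mathcal V_2$ is a product of $s$ of them.

Call $(\mu,i)$ a *step* if both $\mu$ and $v_i\mu$ lie in $\mathcal A$. An *exchange* in a tuple $(\mu_1,\dots,\mu_s)\in\mathcal A^s$ replaces two entries $v_i\mu,\ \mu'$ by $\mu,\ v_i\mu'$, where $(\mu,i)$ and $(\mu',i)$ are steps. Exchanges are reversible.

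LEMMA 3.1. *Two tuples in $\mathcal A^s$ whose products are the same monomial of $\mathcal V_2$ are connected by exchanges and permutations.*

*Proof.* Membership in $\mathcal A$ restricts the $\mathbf u$-part and the $\mathbf y$-part of a monomial separately, so we may move the two kinds of factors independently.

Counted with multiplicity, there are at most $2k\le s$ factors from $\mathbf u$ and at most $4\le s$ factors from $\mathbf y$. If an entry has two factors of one kind, then another entry has none, and we can move a factor there. We may thus assume that each entry of both tuples has at most one factor of each kind. After a permutation, the $\mathbf u$-parts of the two tuples agree.

If every entry has a factor from $\mathbf y$, then $s=4$ and all these factors equal $y_0$, so the tuples coincide. Otherwise some entry has $\mathbf y$-part $1$. Using it as a buffer, we can transpose any two $\mathbf y$-parts, and hence permute them arbitrarily. □

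Put $b=3(R+2)$. We label some of the variables $z_1,\dots,z_n$ as follows:

- one variable $z[\mu]$ for each $\mu\in\mathcal A$;
- two variables $z^+[\mu,i,l]$ and $z^-[\mu,i,l]$ for each step $(\mu,i)$ and each $l=1,\dots,b$.

We have $|\mathcal A|=(1+2k^2m)(2k+3)\le\frac{15}2k^3m$. There are at most $2|\mathcal A|$ steps, as each element of $\mathcal A$ involves at most two variables. By (14), the number of labels is at most

$$(1+4b)|\mathcal A|\le13(R+2)|\mathcal A|<n.$$

So at least one variable remains unlabelled.

As in Burer's completely positive reformulations [6], we impose linear equations through their squares, together with complementarity conditions. The linear forms are

$$z^+[\mu,i,l]+z^-[\mu,i,l]-z[\mu],\qquad\sum_{l=1}^bz^+[\mu,i,l]-b\,z[v_i\mu],\qquad\mathbf e^\top\mathbf z-n\,z[1], \tag{15}$$

and the products are

$$z^+[\mu,i,l]\;z^-[\mu',i,l], \tag{16}$$

for all steps $(\mu,i)$, $(\mu',i)$ and all $l$.

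Regard $X\in\mathcal S_n$ as the functional $\mathbf z^\top M\mathbf z\mapsto\langle M,X\rangle$ on quadratic forms. Let $\mathcal F$ be the set of all $X\in\mathcal K^*$ which vanish on the squares of the forms (15) and on the products (16).

For each monomial of $\mathcal P$, fix a factorization $\mu\mu'$ with $\mu,\mu'\in\mathcal A$. Define a functional $\Lambda_X$ on $\mathcal P$ by $\Lambda_X(\mu\mu')=X(z[\mu]z[\mu'])$, and put

$$\mathcal M=\{\Lambda_X:X\in\mathcal F\}.$$

This is a linear image of a linear section of $\mathcal K^*$. Lemma 1.1 therefore gives

$$\operatorname{sxdeg}\mathcal M\le\operatorname{sxdeg}\mathcal K. \tag{17}$$

LEMMA 3.2. *Every element of $\mathcal M$ is nonnegative on every s.o.s. in $\mathcal P$.*

*Proof.* Let $X\in\mathcal F$. By (13) and (5), $X=L((\mathbf e^\top\mathbf z)^r\mathbf z\mathbf z^\top)$ for some $L\in\mathcal T_s^*$. Let $\mathcal I$ be the ideal generated by (15) and (16). We first show that $L$ vanishes on the forms of degree $s$ in $\mathcal I$.

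If $\ell$ is one of the forms (15), then $L((\mathbf e^\top\mathbf z)^r\ell^2)=0$. All terms of the multinomial expansion are nonnegative, so $L(\mathbf z^\beta\ell^2)=0$ for $|\beta|=r$. The bilinear form $(\ell,\ell')\mapsto L(\mathbf z^\beta\ell\ell')$ is positive semidefinite, whence $L(\mathbf z^\beta z_j\ell)=0$ for all $j$. For the products (16), the multinomial expansion alone suffices, since $L$ is nonnegative on monomials.

Next, for steps $(\mu,i)$ and $(\mu',i)$ we have, modulo the forms (15),

$$b\big(z[v_i\mu]\,z[\mu']-z[\mu]\,z[v_i\mu']\big)\equiv\sum_{l=1}^b\big(z^+[\mu,i,l]\,z^-[\mu',i,l]-z^-[\mu,i,l]\,z^+[\mu',i,l]\big).$$

The right-hand side lies in $\mathcal I$. Thus exchanges do not alter $L(z[\mu_1]\cdots z[\mu_s])$. By Lemma 3.1, the formula

$$\Lambda(\mu_1\cdots\mu_s)=n^rL(z[\mu_1]\cdots z[\mu_s])$$

defines a linear functional on $\mathcal V_2$. It extends $\Lambda_X$, because $\mathbf e^\top\mathbf z\equiv n\,z[1]$.

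Finally, let $h\in\mathcal V_1$. Write each of its monomials as $\mu_1\cdots\mu_k$ and replace it by $z[\mu_1]\cdots z[\mu_k]$. This gives a form $\hat h$ of degree $k$ with

$$\Lambda(h^2)=n^rL\big(z[1]^{s-2k}\hat h^2\big)\ge0 .$$

So $\Lambda$ is positive, and the claim follows. □

### 3.2. EVALUATIONS YIELDED BY FRACTIONAL KNAPSACKS

At a nonnegative common zero of (15) and (16) with $z[1]=1$, each $z[v_i]$ is a multiple of $1/b$. Such points supply only finitely many evaluations, whereas Theorem 2.1 requires an open set of them. We now show that $(\mathcal K_n^R)^*$ does not detect this integrality.

For $\kappa\in\mathbb R$, define a linear functional on the functions on $\{0,1\}^b$ by

$$\widetilde{\mathbb E}_{b,\kappa}\Big[\prod_{l\in S}\xi_l\Big]=\binom{\kappa}{|S|}\Big/\binom b{|S|},\qquad S\subseteq\{1,\dots,b\}.$$

THEOREM 3.1 (Grigoriev [12]). *Let $b,t\in\mathbb N_0$ and $t\le\kappa\le b-t$. Then $\widetilde{\mathbb E}_{b,\kappa}[h^2]\ge0$ for every polynomial $h$ of degree at most $t$.*

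The definition gives $\widetilde{\mathbb E}_{b,\kappa}[(\sum_l\xi_l-\kappa)^2]=0$. Checking on monomials, one also finds

$$\widetilde{\mathbb E}_{b,\kappa}[\xi_1g]=\frac\kappa b\,\widetilde{\mathbb E}_{b-1,\kappa-1}[g|_{\xi_1=1}],\qquad\widetilde{\mathbb E}_{b,\kappa}[(1-\xi_1)g]=\frac{b-\kappa}b\,\widetilde{\mathbb E}_{b-1,\kappa}[g|_{\xi_1=0}].$$

Suppose that $R+2\le\kappa\le b-(R+2)$. Repeated use of these identities, followed by Theorem 3.1, yields

$$\widetilde{\mathbb E}_{b,\kappa}\Big[h^2\prod_{l\in S}\xi_l\prod_{l\in T}(1-\xi_l)\Big]\ge0\quad\text{if }|S|+|T|+2\deg h\le R+2. \tag{18}$$

If $S$ and $T$ intersect, the left-hand side is simply zero.

LEMMA 3.3. *The set $\mathcal M$ contains $\delta_{\mathbf v}$ whenever all coordinates of $\mathbf v$ lie in $(\frac13,\frac23)$.*

*Proof.* For each coordinate $v_i$ take binary variables $\xi_{i1},\dots,\xi_{ib}$. Let $\widetilde{\mathbb E}$ be the tensor product of the functionals $\widetilde{\mathbb E}_{b,bv_i}$. Since $b=3(R+2)$, each factor satisfies (18).

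Define $\mathbf z(\xi)$ by

$$z[\mu]=\mu(\mathbf v),\qquad z^+[\mu,i,l]=\mu(\mathbf v)\,\xi_{il},\qquad z^-[\mu,i,l]=\mu(\mathbf v)(1-\xi_{il}).$$

The sum of these coordinates is a constant smaller than $n$. Give the unlabelled coordinates nonnegative constant values so that $\mathbf e^\top\mathbf z(\xi)=n$.

For forms $g$ of degree $R+2$, put $L(g)=n^{-R}\,\widetilde{\mathbb E}[g(\mathbf z(\xi))]$. We claim that $L\in\mathcal T_{R+2}^*$. Consider a generator $\mathbf z^\beta h^2$ with $\deg h=t$. Then $\mathbf z(\xi)^\beta$ is a nonnegative multiple of a product of at most $R+2-2t$ factors $\xi_{il}$ or $1-\xi_{il}$.

For each $i$, the factors with first index $i$ define, by (18), a positive semidefinite form on the polynomials of degree at most $t$ in $\xi_{i1},\dots,\xi_{ib}$. The tensor product of these forms is positive semidefinite, and $h(\mathbf z(\xi))$ lies in its domain. This proves the claim.

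By (5) and (13),

$$X=\widetilde{\mathbb E}[\mathbf z(\xi)\mathbf z(\xi)^\top]\in(\mathcal K_n^R)^*\subseteq\mathcal K^*.$$

The first and third forms in (15), and the products (16), vanish at $\mathbf z(\xi)$ for all binary $\xi$. The second form becomes $\mu(\mathbf v)(\sum_l\xi_{il}-bv_i)$, whose square is annihilated by $\widetilde{\mathbb E}$. Hence $X\in\mathcal F$.

Finally, $\Lambda_X(\mu\mu')=\mu(\mathbf v)\mu'(\mathbf v)$, so $\Lambda_X=\delta_{\mathbf v}$. □

### 3.3. THE LOWER BOUND

THEOREM 3.2. *Let $n\ge1$, $2\le r\le R$ and $k=\lfloor r/2\rfloor+1$. Every convex cone $\mathcal K$ with $\mathcal K_n^r\subseteq\mathcal K\subseteq\mathcal K_n^R$ satisfies*

$$\operatorname{sxdeg}\mathcal K\ge\Big(\frac n{200\,k^3(R+2)}\Big)^k. \tag{19}$$

*Proof.* Put $a=n/(200k^3(R+2))$. If $a\le1$, there is nothing to prove. Otherwise $m=2\lfloor a\rfloor$ is even and $a\le m\le2a$, so (14) holds.

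By Lemmas 3.2 and 3.3, the set $\mathcal M$ satisfies the hypotheses of Theorem 2.1. That theorem, Theorem 2.2 and (17) give

$$\operatorname{sxdeg}\mathcal K\ge\operatorname{sxdeg}\mathcal M\ge m^k\ge a^k.\qquad\square$$

COROLLARY 3.1. *For $r\le1$ one has $\operatorname{sxdeg}\mathcal K_n^r=n$. For $r\ge2$,*

$$\Big(\frac n{200\,k^3(r+2)}\Big)^k\le\operatorname{sxdeg}\mathcal K_n^r\le\binom{n+k-1}k .$$

*In particular, $\operatorname{sxdeg}\mathcal K_n^r=\Theta(n^{\lfloor r/2\rfloor+1})$ for every fixed $r$.*

*Proof.* In view of (4) and Theorem 3.2, only the lower bound $n$ for $r\le1$ remains. It follows from Averkov's work [1], and also from Theorem 2.1.

Indeed, let $n\ge2$ and identify $\mathcal S_n$ with the polynomials of degree at most two in $v_1,\dots,v_{n-1}$. The cone $(\mathcal K_n^r)^*$ consists of positive semidefinite matrices and contains the evaluations at all positive points. The polynomial $(1+v_1+\dots+v_{n-1})^2$ has width $n$. Now apply Theorem 2.1 and Lemma 1.1. □

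In terms of standard quadratic optimization, the result reads as follows.

COROLLARY 3.2. *Let $2\le r\le R$, and let $\mathcal X\subseteq\mathcal S_n$ be a convex set such that*

$$p_{\mathcal K}^{(r)}(Q)\le\inf_{X\in\mathcal X}\langle Q,X\rangle\le p_{\mathcal K}^{(R)}(Q)\quad\text{for all }Q\in\mathcal S_n .$$

*Then $\operatorname{sxdeg}\mathcal X$ is at least the right-hand side of (19).*

*Proof.* We have $Q\in\mathcal K_n^r$ if and only if $p^{(r)}_{\mathcal K}(Q)\ge0$, and likewise for $R$. So $\mathcal X^*$ satisfies (13), and $\operatorname{sxdeg}\mathcal X\ge\operatorname{sxdeg}\mathcal X^*$ by Lemma 1.1. □

## 4. Comparison with known results

### 4.1. LOWER BOUNDS ON THE BLOCK SIZE

Fawzi [8] proved that the $3\times3$ positive semidefinite cone has no description by LMIs of order two. Averkov [1] extended his combinatorial argument and determined the semidefinite extension degree of the full cones of s.o.s. polynomials. Saunderson [18] generalized the method further.

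These bounds rest on neighbourliness, and they cannot exceed the dimension of the cone. For $\mathcal K_n^r$, Averkov's result gives the bound $n$ at every level. His value for the full s.o.s. cone does not carry over, because $\mathcal K_n^r$ is a section of that cone of much smaller dimension. Theorem 3.2 improves the exponent from $1$ to the optimal value $\lfloor r/2\rfloor+1$.

In the other direction, Scheiderer [20] showed that closed convex semialgebraic sets in the plane have semidefinite extension degree at most two. We know of no earlier example in which this degree is finite but larger than the dimension. By Corollary 3.1, the cones $\mathcal K_n^r$ are such examples for each $r\ge4$ and all sufficiently large $n$.

### 4.2. TOTAL SIZE AND STRENGTH OF RELAXATIONS

Lee, Raghavendra and Steurer [15], and recently Kothari and Lin [14], bound the total size of semidefinite formulations of combinatorial problems. Such bounds do not restrict the order of the individual LMIs, since every polytope has semidefinite extension degree one.

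Bodirsky, Kummer and Thom [4] proved that the copositive cone itself has no LMI description for $n\ge5$. This does not force large blocks in its approximations, some of which are polyhedral.

Recent work on Parrilo's cones includes the proof of the De Klerk–Pasechnik conjecture by Baek and Vargas [2], and explicit separations of low levels by Shen and Zhong [21]. These results concern which matrices a level contains, rather than how it can be described.

Corollary 3.2 requires the bound $p_{\mathcal K}^{(r)}$ to be matched without any loss, and this requirement is essential. Any fixed positive relative error in $p^*$ can be achieved by the linear programs of Bomze and De Klerk [5, Theorem 3.2].

## 5. Examples

EXAMPLE 5.1. By the proof of Lemma 1.2, $\mathcal K_n^2$ is described by linear constraints, $\binom n2$ LMIs of order $n$, and a single LMI of order $\binom{n+1}2$. Corollary 3.1 gives

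$$\operatorname{sxdeg}\mathcal K_n^2\ge(n/6400)^2 .$$

So for large $n$ the single large LMI cannot be replaced by any finite system of LMIs of order $n$. The description of $\mathcal K_n^1$ in [5] has no counterpart with blocks of that order at the next level.

EXAMPLE 5.2. A common way to keep the blocks small is to raise the level while limiting the degree of the squares. Let $\mathcal Q_n^{R,j}\subseteq\mathcal K_n^R$ be the cone obtained by allowing only generators $\mathbf z^\beta h^2$ with $\deg h\le j$ in Lemma 1.2. The case $j=0$ gives the polyhedral cones of [5, 7], and $j=1$ gives the cones of Peña, Vera and Zuluaga [17].

Clearly $\operatorname{sxdeg}\mathcal Q_n^{R,j}\le n^j$. For $2\le r\le R$ and $j<k$, Theorem 3.2 shows that

$$\mathcal K_n^r\subseteq\mathcal Q_n^{R,j}\quad\Longrightarrow\quad R+2\ge\frac{n^{1-j/k}}{200\,k^3}.$$

For instance, the hierarchy of [17] cannot contain $\mathcal K_n^2$ before level $\Omega(\sqrt n)$.

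EXAMPLE 5.3. The level may also grow with $n$. For large $n$ take $k=\lfloor(n/800)^{1/4}\rfloor$ and $r=2k-2$. Then

$$2^k\le\Big(\frac n{400k^4}\Big)^k\le\operatorname{sxdeg}\mathcal K_n^r<\infty .$$

These cones have dimension $D=\binom{n+1}2$ and admit LMI descriptions, but every such description contains an LMI of order $2^{\Omega(D^{1/8})}$.

## 6. Conclusions

We have determined, up to a factor depending only on the level, the least order of the LMIs needed to describe Parrilo's cones, or to compute the associated bounds for all standard quadratic optimization problems. It grows like $n^{\lfloor r/2\rfloor+1}$. Once the sign symmetries have been used, no reformulation can lower this exponent, however many LMIs it introduces.

Our constants are not optimized, and they give no new information for small $n$. We have not decided whether (4) is asymptotically an equality for fixed $r\ge2$. Nor does our argument show whether $\operatorname{sxdeg}\mathcal K_n^r$ stays bounded when $n\ge5$ is fixed and $r\to\infty$, since the construction of Section 3 needs $n$ to grow with the level.
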